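# Uniform Exact Null Controllability of the Spectral Approximation of Stokes Flow in a Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the time-dependent Stokes equations in a square with no-slip walls and a control acting on an arbitrary nonempty open subset. The equations are approximated by the standard $Q_N$–$Q_{N-2}$ Legendre–Galerkin method with exact integration. We first prove that the discrete eigenfunctions satisfy the Lebeau–Robbiano spectral inequality at all frequencies, with constants independent of $N$. It follows that every discrete velocity can be driven exactly to rest in any time $T$ at a cost $Ce^{C/T}$, uniformly in $N$, without filtering or penalization. The same holds for backward Euler time stepping with step $\tau\le c\min(T,1)/N$. We then show that, if $N\tau\to0$, the discrete optimal controls under the terminal constraint $\|y(T)\|_{H^1}\le d$ converge uniformly in $d\ge0$. Uniform null controllability extends to small data for the semi-discrete Navier–Stokes equations with skew-symmetric convection. Finally, an example shows that the exponents in the spectral inequality and in the semi-discrete cost cannot be improved in general.

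**AMS subject classifications:** 49M25, 65M70, 76D55, 93B05

**Key words:** Null controllability, state constraint, Stokes equations, spectral inequality, spectral method.

## 1. Introduction

Many flow control tasks, such as damping a disturbance in a cavity, require the velocity and its gradient to be small at a given time, while the actuators occupy only a small part of the domain. Chen and Huang [10] analysed the $Q_N$–$Q_{N-2}$ spectral method for stationary Stokes control under the state constraint $\|y\|_{1,\Omega}\le d$. Their control acts on the whole domain, $d>0$ is fixed, and their bound for the discrete multiplier involves a division by $d^2$. Strict feasibility is also used in the finite element analysis of transient problems (see, e.g., [17]). If the control is localized and the constraint is imposed at the final time, the limit $d\to0$ is the null control problem. It is then not clear that the discrete problem is feasible, or that its cost stays bounded under refinement.

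For the exact equations in smooth domains, null controllability is well understood (see [11, 24]). Chaves-Silva and Lebeau [8] proved a Stokes version of the spectral inequality that originates in [16], and obtained the cost $Ce^{C/T}$. Measurable control sets are treated in [9].

Discretization can destroy this property. Finite difference schemes for the heat equation are uniformly null controllable in one dimension [1], but not in general in a square. Kavian's example, reported in [25], is an eigenvector supported on the diagonal, which no control located off the diagonal can affect. The general multidimensional theory therefore gives relaxed results. In [15] the final state is algebraically small in the mesh size. In [5, 6, 19] it is exponentially small, by discrete Carleman estimates whose parameter is limited by the mesh. For the Legendre–Galerkin method, uniform observability has been studied for the one-dimensional wave equation, where the scheme has to be filtered or modified [12]. Apart from expansion in the exact eigenfunctions, we know of no discretization of the no-slip Stokes equations that has been proved to be exactly and uniformly null controllable from an arbitrary open set.

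We prove that the spatial discretization used in [10] has this property. The main result is Theorem 2.1: every combination $w$ of discrete Stokes eigenfunctions with eigenvalues at most $k^2$ satisfies
$$\|w\|_{0,\Omega}\le Ce^{C\min(k,N)}\|w\|_{0,\omega},\tag{1.1}$$
with no restriction on $k$ and no remainder term.

For $k\ge cN$, (1.1) is a property of polynomials. For smaller $k$ it cannot simply be inherited from the exact eigenfunctions. These have corner singularities, so the discretization error is only algebraic in $N$, while the observed quantity may be exponentially small. We show instead that, away from the corners, each discrete eigenfunction agrees with an exact analytic solution of the local eigenvalue equation, up to an error that is exponentially small in a weak sense. Smallness is propagated through these analytic functions. The corners are then handled by a multiplier identity, which needs only algebraic accuracy. Analytic propagation of smallness was used for control problems in [2, 9], the vorticity equation in [8, 9], and multipliers for the hyperbolic Stokes system in [7].

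Throughout, $\Omega=(-1,1)^2$ and $\omega\subset\Omega$ is open and nonempty. Unless stated otherwise, $C$ and $c$ are positive constants depending at most on $\omega$. Section 2 proves (1.1). Section 3 derives the controllability and convergence results. Section 4 gives an example showing sharpness, and Section 5 concludes.

## 2. Uniform spectral estimates

In this section we introduce the discrete Stokes operator and prove (1.1) through a sequence of lemmas. We write $\|\cdot\|_{m,D}$ for the norm of $H^m(D)$ and omit $D$ when $D=\Omega$. Let
$$\boldsymbol Y=H_0^1(\Omega)^2,\qquad a(y,v)=\int_\Omega\nabla y:\nabla v\,dx,\qquad b(v,q)=\int_\Omega q\,\nabla\cdot v\,dx .$$
Let $Q_N$ be the polynomials of degree at most $N$ in each variable. For $N\ge2$ put $\boldsymbol Y_N=Q_N^2\cap\boldsymbol Y$, $M_{N-2}=Q_{N-2}\cap L_0^2(\Omega)$, and
$$\boldsymbol V=\{v\in\boldsymbol Y:\nabla\cdot v=0\},\qquad \boldsymbol V_N=\{v\in\boldsymbol Y_N: b(v,q)=0\ \ \forall q\in M_{N-2}\}.$$
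The divergence of an element of $\boldsymbol V_N$ is orthogonal to all of $Q_{N-2}$. Let $\boldsymbol H$ be the $L^2$-closure of $\boldsymbol V$, and let $P$, $P_N$ be the $L^2$-projections onto $\boldsymbol H$, $\boldsymbol V_N$.

The form $a$ defines the Stokes operator $A$ in $\boldsymbol H$ and the discrete operator $A_N$ in $\boldsymbol V_N$. We denote by $E(k)$ and $E_N(k)$ the spans of their eigenfunctions with eigenvalues at most $k^2$. By min–max comparison with the Dirichlet Laplacian, all eigenvalues exceed $1$, and both spaces have dimension at most $Ck^2$. We also write
$$\operatorname{curl}\psi=(\partial_2\psi,-\partial_1\psi),\qquad \operatorname{rot}v=\partial_1v_2-\partial_2v_1,\qquad \mathcal L_\lambda=\Delta^2+\lambda\Delta .$$
An eigenfunction of $A$ with eigenvalue $\lambda$ is $\operatorname{curl}\psi$, where $\psi\in H_0^2(\Omega)$ and $\mathcal L_\lambda\psi=0$. A function is *clamped* on a side if it vanishes there together with its normal derivative.

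We first recall some known results. Let $\mathcal S=A^{-1}P$ and $\mathcal S_N=A_N^{-1}P_N$ be the exact and discrete solution operators. Then (see [14], [3] and [10, Lemma 2.3])
$$\|\mathcal Sf\|_2+N\|\mathcal Sf-\mathcal S_Nf\|_1+N^2\|\mathcal Sf-\mathcal S_Nf\|_0\le C\|f\|_0 .\tag{2.1}$$
The clamped biharmonic problem on a square is $H^4$-regular [4]. Hence the stream function $\psi$ and the mean-free pressure $p$ of $\mathcal Sf$ satisfy
$$\|\psi\|_4+\|p\|_2\le C\|f\|_1 .\tag{2.2}$$

Let $K\subset\mathbb R^n$ be a cube and $Z\subset\mathbb C^n$ a bounded set. Expansion in the Legendre polynomials of $K$ gives, for $q$ of degree at most $\nu$ in each variable,
$$\sup_Z|q|\le C(K,Z)^{\nu+1}\|q\|_{0,K}.\tag{2.3}$$
Let $\mathcal W\subset\mathbb C^n$ be open and connected, $B\subset\mathcal W$ a ball of $\mathbb R^n$, and $Z\subset\mathcal W$ compact. There are a compact set $Z'\subset\mathcal W$ and constants $C$ and $\theta\in(0,1)$, depending on these sets, such that every holomorphic $F$ on $\mathcal W$ satisfies
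$$\sup_Z|F|\le C\|F\|_{0,B}^{\theta}\,\sup_{Z'}|F|^{1-\theta}.\tag{2.4}$$
For a small polydisc about the centre of $B$, this classical inequality follows by applying (2.3) to a Taylor polynomial of $F$ and optimizing its degree. The three circles theorem along a chain of polydiscs gives the general case.

Finally, let $Z\subset\mathbb R^2$ be compact, $0<\epsilon\le1$ and $m\ge1$. There is a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $Z$ and to $0$ at distance at least $\epsilon$ from $Z$, such that
$$|\partial^{\beta+\gamma}\chi|\le C\epsilon^{-|\gamma|}(Cm/\epsilon)^{|\beta|},\qquad|\beta|\le m,\quad|\gamma|\le5 .\tag{2.5}$$
It is obtained by convolving an indicator function with one mollifier of radius $\epsilon/4$ and $m$ mollifiers of radius $\epsilon/(4m)$ (see [13, §1.4]).

**Lemma 2.1.** *Let $B$ be a disc with centre $x\in\overline\Omega$ and radius $\rho\le1$ that meets at most one side of $\Omega$. Let $\psi\in H^2(B\cap\Omega)$ be clamped on $B\cap\partial\Omega$ and satisfy $\mathcal L_\lambda\psi=0$, where $0\le\lambda\le k^2$. Then, for all $\beta$,*
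$$|\partial^\beta\psi(x)|\le C\rho^{-1}e^{Ck\rho}\,|\beta|!\,(C/\rho)^{|\beta|}\,\|\psi\|_{0,B\cap\Omega}.$$

*Proof.* By scaling we may take $\rho=1$. The function $U=\psi(x)\exp(\sqrt\lambda(t_1+e^{i\pi/4}t_2))$ solves
$$(\Delta^2+\partial_{t_1}^2\Delta+\partial_{t_1}^4+\partial_{t_2}^4)U=0,$$
with zero Dirichlet data on a flat boundary. This operator is strongly elliptic, has constant coefficients, and does not depend on $\lambda$. The interior and boundary analytic estimates of Morrey and Nirenberg [22] bound $|\partial^\beta U(x,0)|$ by $C^{|\beta|+1}|\beta|!$ times the $L^2$-norm of $U$ on $(B\cap\Omega)\times(-1,1)^2$. That norm is at most $Ce^{2k}\|\psi\|_{0,B\cap\Omega}$. □

**Lemma 2.2.** *Let $1\le m\le N/4$ and $|f|_{(m)}=\sum_{i=1}^2\|(1-x_i^2)^{m/2}\partial_i^mf\|_0$. For $f\in C^\infty(\overline\Omega)$ and $\phi\in C^\infty(\overline\Omega)\cap H_0^2(\Omega)$,*
$$\inf_{q\in Q_{N-3}}\|f-q\|_0\le(2/N)^m|f|_{(m)},\qquad \inf_{\phi_N\in Q_N\cap H_0^2}\|\phi-\phi_N\|_2\le C(2/N)^m|\partial_1^2\partial_2^2\phi|_{(m)} .$$

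*Proof.* The one-dimensional Legendre projection $\pi_n$ satisfies [23, §3.3]
$$\int_{-1}^1|f-\pi_nf|^2dt\le\frac{(n+1-m)!}{(n+1+m)!}\int_{-1}^1(1-t^2)^m|f^{(m)}|^2dt .$$
Using this in each variable with $n=N-3$ gives the first estimate.

The function $\partial_1^2\partial_2^2\phi$ is orthogonal to affine functions in each variable separately, and so is its projection onto $Q_{N-3}$. Integrating this projection twice in each variable from $-1$ therefore gives an element $\phi_N$ of $Q_N\cap H_0^2$. The integration is bounded from $L^2$ to $H^2$ and maps $\partial_1^2\partial_2^2\phi$ to $\phi$. This proves the second estimate. □

The next lemma improves the $L^2$-estimate in (2.1) when the error is tested against frequencies up to a fixed fraction of $N$.

**Lemma 2.3.** *There is $c_0\in(0,1]$ such that, for $N$ large enough, the $L^2$-projection $\Pi$ onto $E(c_0N)$ satisfies*
$$\|\Pi(\mathcal SA_Nw-w)\|_0\le CN^{-7/2}\|A_Nw\|_0,\qquad\forall w\in\boldsymbol V_N .$$

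*Proof.* Let $f\in E(c_0N)$ with $\|f\|_0=1$, and let $\psi$, $p$ be the stream function and pressure of $\mathcal Sf$. By (2.2), $\|\psi\|_4+\|p\|_2\le CN$. We claim that there are $\psi_N\in Q_N\cap H_0^2$ and $q\in Q_{N-2}$ with
$$\|\psi-\psi_N\|_2+\|p-q\|_0\le CN^{-5/2}.\tag{2.6}$$

Let $\delta(x)$ be the distance to the nearest corner, $\epsilon=N^{-7/4}$ and $m=\lfloor N^{1/16}\rfloor$. Take $\chi$ as in (2.5), equal to $1$ for $\delta\le\epsilon$ and to $0$ for $\delta\ge2\epsilon$. On each of the four quarter discs where $\delta<2\epsilon$, let $p_1$ be the best affine $L^2$-approximation of $p$. No nonzero cubic polynomial is clamped on two adjacent sides. The scaled Poincaré and Bramble–Hilbert inequalities therefore give
$$\|\chi\psi\|_2+\|\chi(p-p_1)\|_0\le C\epsilon^2(\|\psi\|_4+\|p\|_2)\le CN^{-5/2}.$$

It remains to approximate the smooth functions $\tilde\psi=(1-\chi)\psi$ and $\tilde p=(1-\chi)p+\chi p_1$. The function $\psi$ is a combination, with bounded coefficients, of the stream functions of at most $CN^2$ normalized eigenfunctions, and $\nabla p=f+\Delta\mathcal Sf$. Apply Lemma 2.1 to each term with $\rho=\min\{\delta(x)/2,\ m/(c_0N)\}$. For $\delta(x)\ge\epsilon$ and $|\beta|\le m+4$ we obtain
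$$|\partial^\beta\psi(x)|+|\partial^\beta p(x)|\le N^CC^m\big(c_0N+m/\delta(x)\big)^{|\beta|}.$$
The functions $\chi$ and $\chi p_1$ obey the same bound. Since $1-x_i^2\le\min\{1,2\delta(x)\}$, we have for $\delta(x)\ge\epsilon$ and $N$ large
$$(1-x_i^2)^{1/2}\big(c_0N+m/\delta(x)\big)\le c_0N+2N^{15/16}\le2c_0N .$$
Where $\delta<\epsilon$, $\tilde\psi$ vanishes and $\tilde p$ is affine. Leibniz's rule now yields
$$|\partial_1^2\partial_2^2\tilde\psi|_{(m)}+|\tilde p|_{(m)}\le N^C(C_1c_0N)^m,$$
where $C_1\ge1$ does not depend on $c_0$. Choose $c_0=1/(4C_1)$. By Lemma 2.2 the approximation errors for $\tilde\psi$ and $\tilde p$ are at most $N^C2^{-m}$, which proves (2.6).

Let $e=\mathcal SA_Nw-w$. Since $w=\mathcal S_NA_Nw$, (2.1) gives $\|e\|_1\le CN^{-1}\|A_Nw\|_0$. Moreover $b(e,q)=0$, and $a(e,\operatorname{curl}\psi_N)=0$ because $\operatorname{curl}\psi_N\in\boldsymbol V\cap\boldsymbol V_N$. Hence
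$$(e,f)=a(e,\operatorname{curl}(\psi-\psi_N))-b(e,p-q)\le CN^{-7/2}\|A_Nw\|_0 .\qquad\square$$

We now show that discrete waves cannot stay in the corners. Introduce the cross
$$\Gamma=\{x\in\Omega:\min(|x_1|,|x_2|)<1/2\}.$$
For $w\in E_N(k)$ with $a(w,w)=1$, put $w(s)=\cos(sA_N^{1/2})w$. Expansion in eigenfunctions shows that
$$\|w(s)\|_1+\|w'(s)\|_0\le C,\qquad\|w'(s)\|_1\le Ck,\qquad\|A_Nw^{(i)}(s)\|_0\le k^{i+1}\quad(i=0,1,2).\tag{2.7}$$
For $s_0>0$ define
$$\mathcal E(w)=\max_{0\le s\le s_0}\big(k\|w(s)\|_{0,\Gamma}+\|w'(s)\|_{0,\Gamma}\big).$$

**Lemma 2.4.** *There are absolute constants $s_0$ and $c$ such that, for $N$ large enough, $1\le k\le N$, and $w\in E_N(k)$ with $a(w,w)=1$,*
$$\kappa:=\mathcal E(w)+k/N+N^{-1/2}\ge c .$$

*Proof.* The constants in this proof do not depend on $s_0$. Let $v(s)=\Pi\mathcal SA_Nw(s)$. The eigenvalues of $A$ on the complement of $E(c_0N)$ exceed $c_0^2N^2$, so (2.1) remains true with $\Pi\mathcal S$ in place of $\mathcal S$. By (2.7),
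$$\|v\|_2+N\|v-w\|_1+N^2\|v-w\|_0\le Ck,\qquad\|v'-w'\|_0\le Ck^2/N^2 .\tag{2.8}$$
Since $Av=\Pi A_Nw=-\Pi w''$, Lemma 2.3 gives
$$\|v''+Av\|_0=\|\Pi(\mathcal SA_Nw''-w'')\|_0\le CN^{-7/2}k^3\le C\kappa .\tag{2.9}$$
By (2.8) and interpolation on $\Gamma$, we have for $0\le s\le s_0$
$$\|v'\|_{0,\Gamma}^2\le C\kappa,\qquad\|v\|_{1,\Gamma}^2\le C\|v\|_{0,\Gamma}\|v\|_{2,\Gamma}\le C\kappa .\tag{2.10}$$

Fix a smooth $\zeta$ with $\zeta(t)=t-1$ for $t\ge1/2$ and $\zeta(t)=t+1$ for $t\le-1/2$. Put
$$X=(\zeta(x_1),\zeta(x_2)),\qquad\mathcal Mv=(X\cdot\nabla)v+(\zeta'(x_2)v_1,\ \zeta'(x_1)v_2).$$
The field $X$ is tangent to $\partial\Omega$, and $\nabla\cdot\mathcal Mv=(X\cdot\nabla+\nabla\cdot X)(\nabla\cdot v)=0$. Thus $\mathcal Mv\in\boldsymbol V$. Outside $\Gamma$, $\nabla X$ is the identity matrix and $\mathcal Mv=(X\cdot\nabla)v+v$. Integration by parts, in which no boundary terms occur, therefore gives
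$$|(v',\mathcal Mv')|\le C\|v'\|_{0,\Gamma}^2,\qquad|a(v,\mathcal Mv)-a(v,v)|\le C\|v\|_{1,\Gamma}^2 .$$
Together with (2.8)–(2.10), this yields
$$\frac d{ds}(v',\mathcal Mv)=(v''+Av,\mathcal Mv)-a(v,\mathcal Mv)+(v',\mathcal Mv')\le-a(w(s),w(s))+C\kappa .$$
We have $|(v',\mathcal Mv)|\le C$, and $\int_0^{s_0}\cos^2(s\sqrt\lambda)\,ds\ge s_0/2-1$ for $\lambda\ge1$. Integrating in $s$ gives $s_0/2\le C_2(1+s_0\kappa)$. With $s_0=4C_2$ we obtain $\kappa\ge1/(4C_2)$. □

This $s_0$ is fixed from now on. It remains to bound $\mathcal E(w)$ by the observation on $\omega$. Fix a disc $B_0$ with $\overline{B_0}\subset\omega$, and let $B_1$ be the concentric disc of half the radius. Choose $0<\sigma<1/8$ with $\overline{B_0}\subset(-1+4\sigma,1-4\sigma)^2$, and set
$$D_i=(-1,1-i\sigma)\times(-1+i\sigma,1-i\sigma),\qquad i=1,\dots,4 .$$
These rectangles touch only the left side of $\Omega$. For $h\in C^\infty(\overline\Omega)^2$ put
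$$[h]_m=\max_{|\beta|\le m+5}m^{-|\beta|}\|\partial^\beta h\|_0 .$$

**Lemma 2.5.** *There is a convex open neighbourhood $\mathcal O\subset\mathbb C^2$ of $\overline{D_3}$ with the following property. Let $1\le k\le m\le N/4$, with $m$ an integer, and let $A_Ne=\lambda e$, $\|e\|_0=1$, $\lambda\le k^2$. Then there is a holomorphic function $\phi$ on $\mathcal O$, real on $D_3$, such that*
$$\mathcal L_\lambda\phi=0,\qquad\phi=\partial_1\phi=0\ \text{ for }x_1=-1,\qquad\sup_{\mathcal O}(|\phi|+|\nabla\phi|)\le Ce^{Ck},\tag{2.11}$$
*and, for every $h\in C^\infty(\overline\Omega)^2$ vanishing in $\Omega\setminus D_3$,*
$$|(e-\operatorname{curl}\phi,h)|\le(Cm/N)^m[h]_m .\tag{2.12}$$

*Proof.* *Step 1: a stream function and its residual.* Define the polynomials
$$\psi=-\int_{-1}^{x_1}e_2(t,x_2)\,dt,\qquad g=\int_{-1}^{x_1}(\nabla\cdot e)(t,x_2)\,dt .$$
Then $\psi$ is clamped on the left side, $\|\psi\|_0\le C$, $\|g\|_0\le Ck$, and
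$$e=\operatorname{curl}\psi+(g,0),\qquad\Delta\psi=-\operatorname{rot}e-\partial_2g .$$
Since $(g,q)=(\nabla\cdot e,\int_{x_1}^1q\,dt)$, the function $g$ is orthogonal to $Q_{N-3}$.

Let $\Phi\in C^\infty(\overline\Omega)$ be clamped on the left side and vanish near the other three sides. Integration by parts gives
$$(\mathcal L_\lambda\psi,\Phi)=(\Delta\psi,(\Delta+\lambda)\Phi)=a(e,\operatorname{curl}\Phi)-\lambda(e,\operatorname{curl}\Phi)+(g,\partial_2(\Delta+\lambda)\Phi).$$
The first two terms on the right cancel if $\Phi$ is replaced by an element of $Q_N\cap H_0^2$. Estimating first directly and then with Lemma 2.2, we obtain
$$|(\mathcal L_\lambda\psi,\Phi)|\le Ck^3\|\Phi\|_3,\qquad|(\mathcal L_\lambda\psi,\Phi)|\le Ck^3(2/N)^m\max_{|\beta|\le m+4}\|\partial^\beta\Phi\|_0 .\tag{2.13}$$

*Step 2: a nonresonant channel.* For $3\le\ell\le4$, regard $\Omega$ as a subset of the periodic channel
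$$\Sigma=(-1,\ell-1)\times(\mathbb R/\ell\mathbb Z).$$
The eigenvalues of $\Delta^2z=-\Lambda\Delta z$ in $H_0^2(\Sigma)$ have the form $\ell^{-2}\Lambda_i$, with $\Lambda_i\ge c$ independent of $\ell$. By comparison with the Dirichlet Laplacian, at most $Ck^2$ of the $\Lambda_i$ lie below $16(k^2+1)$. For each $i$ and $0<\epsilon<1$, the set of $\ell$ with $|\ell^{-2}\Lambda_i-\lambda|<\epsilon$ has measure at most $C\epsilon$. We can therefore fix $\ell$ so that $\lambda$ is at distance at least $ck^{-2}$ from all these eigenvalues.

Then $\mathcal L_\lambda:H_0^2(\Sigma)\to H^{-2}(\Sigma)$ has an inverse of norm at most $Ck^4$. By elliptic regularity, $\Phi=\mathcal L_\lambda^{-1}f$ satisfies
$$\|\Phi\|_{4,\Sigma}\le Ck^6\|f\|_{0,\Sigma}.\tag{2.14}$$
Suppose that $f$ is smooth and $\|\partial^\beta f\|_{0,\Sigma}\le Fm^{|\beta|}$ for $|\beta|\le m+4$. Then
$$\|\partial_1^i\partial_2^j\Phi\|_{0,\Sigma}\le Ck^6F\,3^im^{i+j},\qquad i+j\le m+4 .\tag{2.15}$$
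For $i\le3$ this follows from (2.14), because $\partial_2$ commutes with $\mathcal L_\lambda^{-1}$. For $i\ge4$ it follows by induction on $i$, with the same constant, from
$$\partial_1^4\Phi=f-(2\partial_2^2+\lambda)\partial_1^2\Phi-(\partial_2^4+\lambda\partial_2^2)\Phi,$$
since $\lambda\le m^2$ and $\frac1{81}+\frac39+\frac2{81}<1$.

*Step 3: removal of the residual.* Take $\chi$ as in (2.5), equal to $1$ on $D_2$ and to $0$ in $\Omega\setminus D_1$. Extend $\chi\mathcal L_\lambda\psi$ by zero to $\Sigma$, and put
$$z=\mathcal L_\lambda^{-1}(\chi\mathcal L_\lambda\psi),\qquad\phi=\psi-z .$$
For smooth $f$, symmetry gives
$$(z,f)_\Sigma=(\mathcal L_\lambda\psi,\ \chi\mathcal L_\lambda^{-1}f)_\Omega .\tag{2.16}$$
The derivatives of $\chi$ of order at most three are bounded independently of $m$. The first estimate in (2.13) and (2.14) thus give $\|z\|_{0,\Sigma}\le Ck^9$.

The function $\phi$ solves $\mathcal L_\lambda\phi=0$ in $D_2$, is clamped on the left side, and satisfies $\|\phi\|_0\le Ck^9$. Lemma 2.1, applied with $\rho=\sigma$ at every point of $\overline{D_3}$, extends it to a fixed neighbourhood $\mathcal O$ and proves (2.11).

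Finally,
$$(e-\operatorname{curl}\phi,h)=(g,h_1)+(z,\operatorname{rot}h).$$
By Lemma 2.2 the first term is at most $Ck(2m/N)^m[h]_m$ in modulus. For the second, use (2.16) with $f=\operatorname{rot}h$ extended by zero, (2.15) with $F=2m[h]_m$, (2.5), and the second estimate in (2.13). All fixed powers of $k$ and $m$ are absorbed into $C^m$, and (2.12) follows. □

Let $(\lambda_j,e_j)$ be orthonormal eigenpairs spanning $E_N(k)$, and let $\phi_j$ be given by Lemma 2.5. For $w=\sum_jw_je_j$ define $Rw=\sum_jw_j\operatorname{curl}\phi_j$. Since there are at most $Ck^2$ terms, we have, for $h$ as in Lemma 2.5,
$$\sup_{\mathcal O}|Rw|\le Ce^{Ck}\|w\|_0,\qquad|(w-Rw,h)|\le(Cm/N)^m[h]_m\|w\|_0 .\tag{2.17}$$

**Lemma 2.6.** *There is $c_1\in(0,1/8)$ such that, with $m=\lceil c_1N\rceil$, for $N$ large enough, $1\le k\le c_1N$ and $w\in E_N(k)$,*
$$\|Rw\|_{0,B_1}\le\|w\|_{0,\omega}+e^{-c_1N}\|w\|_0,\tag{2.18a}$$
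$$\|w\|_{0,D_4}\le\|Rw\|_{0,D_3}+CN^{-1}\|w\|_1 .\tag{2.18b}$$

*Proof.* Take $\chi_1$ and $\chi_2$ as in (2.5), with $\chi_1=1$ on $B_1$, $\chi_1=0$ outside $B_0$, $\chi_2=1$ on $D_4$, and $\chi_2=0$ in $\Omega\setminus D_3$. Let $\tilde w$ be the double sine series of $w$ truncated at index $m$ in each variable, so that $\|w-\tilde w\|_0\le Cm^{-1}\|w\|_1$.

Both $h=\chi_1Rw$ and $h=\chi_2\tilde w$ satisfy $[h]_m\le C^m\|w\|_0$. For the first function this uses Cauchy's estimates and $k\le m$. In both cases (2.17) gives
$$|(w-Rw,h)|\le(C_3m/N)^m\|w\|_0^2,$$
with $C_3$ independent of $m$. Choose $c_1$ so that $C_3m/N\le e^{-2}$ for large $N$. Then
$$\|\chi_1^{1/2}Rw\|_0^2\le\|w\|_{0,\omega}\|\chi_1^{1/2}Rw\|_0+e^{-2m}\|w\|_0^2,$$
$$\|\chi_2^{1/2}\tilde w\|_0^2\le\big(\|w-\tilde w\|_0+\|Rw\|_{0,D_3}\big)\|\chi_2^{1/2}\tilde w\|_0+e^{-2m}\|w\|_0^2 .$$
These two quadratic inequalities imply (2.18a) and (2.18b). □

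**Lemma 2.7.** *There is $\theta\in(0,1)$, depending only on $\omega$, such that for $N$ large enough, $1\le k\le c_1N$, and $w\in E_N(k)$ with $a(w,w)=1$,*
$$\mathcal E(w)\le Ck/N+Ce^{Ck}\eta^\theta,\qquad\eta=\|w\|_{0,\omega}+e^{-c_1N}.$$

*Proof.* Note that $\eta\le C$. Call a quantity *small* if it is bounded by $Ce^{Ck}\eta^\theta$ for some $C,\theta>0$ independent of $N$, $k$ and $w$. Define
$$\Psi(x,s)=\sum_jw_j\cos(s\sqrt{\lambda_j})\,\phi_j(x),\qquad W=\Delta\Psi .$$
These functions are holomorphic in $\mathcal O\times\mathbb C$. On each fixed compact subset, they and their derivatives of any fixed order are bounded by $Ce^{Ck}$. By (2.4) and Cauchy's estimates, smallness on a fixed real ball thus implies smallness, with derivatives, on every compact subset.

By (2.18a), $\operatorname{curl}\Psi(\cdot,0)=Rw$ is small on $B_1$. Hence $W_0=W(\cdot,0)$ is small on compact subsets of $\mathcal O$. Since $\Delta(\Delta\phi_j)=-\lambda_j\Delta\phi_j$,
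$$W(x,s)=\sum_{n\ge0}\frac{s^{2n}}{(2n)!}\Delta^nW_0(x).$$
On $B_1$, Cauchy's estimates bound $|\Delta^nW_0|$ by $C^n(2n)!$ times a small quantity independent of $n$. So $W$ is small on $B_1\times(-c,c)$, and therefore on compact subsets of $\mathcal O\times\mathbb C$.

We recover $\Psi$ from $W$ by using the wall. Let $I$ denote integration in $x_1$ from $-1$. By (2.11), $\Psi=I^2W-I^2\partial_2^2\Psi$. Iteration gives
$$\Psi=\sum_{n\ge0}(-1)^nI^{2n+2}\partial_2^{2n}W$$
on a fixed real ball about $(x_1,x_2,s)=(-1,0,0)$. Indeed, $I^{2n}$ contributes a factor $|x_1+1|^{2n}/(2n)!$ and $\partial_2^{2n}$ a factor $C^n(2n)!$, so the terms and the remainders decay geometrically. Thus $\Psi$ is small on this ball, and hence on all compact subsets.

In particular, $Rw(s)=\operatorname{curl}\Psi$ and $Rw'(s)=\operatorname{curl}\partial_s\Psi$ are small on $D_3$ for $0\le s\le s_0$. By (2.18b) and (2.7),
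$$k\|w(s)\|_{0,D_4}+\|w'(s)\|_{0,D_4}\le Ck/N+Ce^{Ck}\eta^\theta .$$
The construction applies equally to the other three sides, and we take one $c_1$ that serves all four. The four rotated copies of $D_4$ all contain $B_0$, and together they cover $\Gamma$. □

We are ready to prove the main result.

**Theorem 2.1.** *Let $\omega$ be a nonempty open subset of $\Omega=(-1,1)^2$. There is $C=C(\omega)$ such that, for all $N\ge2$ and all $k>0$,*
$$\|w\|_{0,\Omega}\le Ce^{C\min(k,N)}\|w\|_{0,\omega},\qquad\forall w\in E_N(k).$$

*Proof.* Let $1\le k\le c_2N$ with $c_2\le c_1$, and normalize $a(w,w)=1$. For large $N$, Lemmas 2.4 and 2.7 give
$$1\le C\big(c_2+N^{-1/2}+e^{(Cc_2-\theta c_1)N}\big)+Ce^{Ck}\|w\|_{0,\omega}^\theta ,$$
with $C$ independent of $c_2$. Choose $c_2$ small and then $N_0$ large, so that the first term is at most $1/2$ for $N\ge N_0$. Then $\|w\|_{0,\omega}\ge ce^{-Ck}$, while $\|w\|_0\le1$. This proves the theorem for $N\ge N_0$ and $1\le k\le c_2N$.

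By (2.3), $\|w\|_0\le Ce^{CN}\|w\|_{0,\omega}$ for every $w\in\boldsymbol V_N$. This covers the cases $k>c_2N$ and $N<N_0$. For $k<1$ we have $E_N(k)=\{0\}$. □

**Remark 2.1.** For the Legendre–Galerkin Dirichlet Laplacian on $(-1,1)^n$, the same inequality has a much shorter proof, because the exact eigenfunctions are entire. Let $n=1$ and $k\le cN$, and let $\mathcal S$, $\mathcal S_N$ now denote the scalar solution operators. Let $\Pi_N$ project onto the discrete frequencies up to $k$, and $\Pi$ onto the exact frequencies up to $2k$. For small $c$ and large $N$, the Legendre estimate above gives $\|\mathcal S-\mathcal S_N\|\le CN^{-2}$ and $\|(\mathcal S-\mathcal S_N)\Pi\|\le e^{-N}$. The operator $Z=(1-\Pi)\Pi_N$ satisfies
$$Z\mathcal S_N=\mathcal SZ-(1-\Pi)(\mathcal S-\mathcal S_N)(\Pi\Pi_N+Z).$$
Hence $\|Z\|\le(\frac14+Ck^2N^{-2})\|Z\|+k^2e^{-N}$, so that $\|Z\|\le2k^2e^{-N}$. The classical inequality for sums of sines, with constant $Ce^{Ck}$, therefore transfers to the discrete eigenfunctions. Larger $k$ and bounded $N$ are covered by (2.3). For $n>1$, apply the result in each variable on a box contained in $\omega$.

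## 3. Uniform control estimates

In this section we apply Theorem 2.1 to flow control. Let $\boldsymbol U=L^2(\omega\times(0,T))^2$. For $y^{\rm in}\in\boldsymbol H$ and $u\in\boldsymbol U$, let $y=y(u)$ solve
$$\partial_ty-\Delta y+\nabla r=1_\omega u,\quad\nabla\cdot y=0\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad y(0)=y^{\rm in}.\tag{3.1}$$
Its spectral approximation $(y_N,r_N)$ takes values in $\boldsymbol Y_N\times M_{N-2}$, starts from $y_N(0)=P_Ny^{\rm in}$, and satisfies
$$(\partial_\tau y_N,v)+a(y_N,v)-b(v,r_N)=(u,v)_\omega,\qquad\forall v\in\boldsymbol Y_N,\tag{3.2a}$$
$$b(y_N,q)=0,\qquad\forall q\in M_{N-2}.\tag{3.2b}$$
For $\tau=0$, $\partial_\tau$ is the time derivative. For $\tau>0$, $T/\tau$ is an integer and (3.2) is the backward Euler scheme, with $u$ replaced by its mean on each step. In that case $y_N(t)=y_N(n\tau)$ for $(n-1)\tau<t\le n\tau$. In both cases the free evolution increases neither $\|\cdot\|_0$ nor $\|\cdot\|_1$.

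Two lemmas prepare the proofs.

**Lemma 3.1.** *Fix $0<\delta\le T$. As $N\to\infty$ and $\tau\to0$,*
$$\sup_{\delta\le t\le T}\|y_N(u)(t)-y(u)(t)\|_0+\|y_N(u)-y(u)\|_{L^2(\Omega\times(0,T))}\to0,$$
*uniformly for $(y^{\rm in},u)$ in bounded subsets of $\boldsymbol H\times\boldsymbol U$.*

*Proof.* By (2.1), the nonnegative self-adjoint operators $\mathcal S_N$ converge to $\mathcal S$ in norm. Apply the continuous function $x\mapsto e^{-t/x}$, with value $0$ at $x=0$. We find that $e^{-tA_N}P_N\to e^{-tA}P$ in norm, locally uniformly in $t>0$. Also
$$\sup_{\lambda>0}|(1+\tau\lambda)^{-n}-e^{-n\tau\lambda}|\le C/n .$$
All the propagators are contractions, so Duhamel's formula and dominated convergence finish the proof. □

**Lemma 3.2.** *Let $k>0$ and $t>0$, where $t$ is a multiple of $\tau$ if $\tau>0$. For every $y_N(0)\in\boldsymbol V_N$ there is a control on $(0,t)$ such that $y_N(t)\perp E_N(k)$ and*
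$$t^{1/2}\|u\|_{L^2(\omega\times(0,t))}+\|y_N(t)\|_0\le Ce^{C\min(k,N)}\|y_N(0)\|_0 .$$

*Proof.* A free discrete solution $z$ starting in $E_N(k)$ stays there, and its norm does not increase. By Theorem 2.1,
$$t\|z(t)\|_0^2\le\int_0^t\|z(s)\|_0^2\,ds\le Ce^{C\min(k,N)}\int_0^t\|z(s)\|_{0,\omega}^2\,ds .$$
By duality, the projection of (3.2) onto $E_N(k)$ has a null control with the stated bound. Finally, $\|y_N(t)\|_0\le\|y_N(0)\|_0+t^{1/2}\|u\|_{L^2(\omega\times(0,t))}$. □

The next proof uses the iteration of Lebeau and Robbiano [16, 21], followed by one last stage that removes all remaining modes. A final correction of this kind is also used in [20].

**Theorem 3.1.** *There are $c_*,C>0$, depending only on $\omega$, with the following property. Let $N\ge2$, $T>0$ and $0\le\tau\le c_*\min(T,1)/N$. For every $y_N(0)\in\boldsymbol V_N$ there is $u\in\boldsymbol U$ such that the solution of (3.2) satisfies*
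$$y_N(T)=0,\qquad\|u\|_{\boldsymbol U}\le Ce^{C/T}\|y_N(0)\|_0 .$$

*Proof.* Put $T_1=\min(T,1)$, and let $L\ge1$ be chosen below. Set $k_j=2^{j+4}L/T_1$, and let $n\ge0$ be the first index with $k_n\ge N$. For $j<n$ choose $t_j$, a multiple of $\tau$ if $\tau>0$, with
$$L(k_j^{-1}+\tau k_j)\le t_j\le L(k_j^{-1}+\tau k_j)+\tau .$$
Stage $j<n$ applies Lemma 3.2 with $(k,t)=(k_j,t_j)$, and then lets the system evolve freely for a time $t_j$. The free part multiplies the norm by at most
$$\exp\big(-t_jk_j^2/(1+\tau k_j^2)\big)\le e^{-Lk_j}.$$
If $c_*=1/(16L+8)$, the total length of these stages is at most $T_1/4+(4L+2)N\tau\le T_1/2$.

Stage $n$ applies Lemma 3.2 with $E_N(k)=\boldsymbol V_N$, on an interval of length between $T_1/4$ and $T_1/2$. After it the state is zero, and we set $u=0$.

Let $Y_j$ be the norm of the state at the start of stage $j$, and let $u_j$ be the control of that stage. There is $C_4$, independent of $L$, such that
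$$\|u_j\|_{\boldsymbol U}\le e^{C_4k_j}Y_j\quad(j\le n),\qquad Y_{j+1}\le e^{(C_4-L)k_j}Y_j\quad(j<n).$$
For $j=n$ this uses $k_n\ge\max(N,1/T_1)$. Take $L=3C_4+2$. Then $Y_j\le e^{-(C_4+1)k_j}Y_0$ for $1\le j\le n$, and
$$\|u\|_{\boldsymbol U}\le\Big(e^{C_4k_0}+\sum_{j\ge1}e^{-k_j}\Big)Y_0\le Ce^{C/T}Y_0 .\qquad\square$$

By Remark 2.1, the same proof applies to the heat equation on a cube of any dimension. Taking $\tau=0$, passing to a weak limit of the controls and using Lemma 3.1, we also see that (3.1) is null controllable at the same cost.

We now turn to the state constraint. Given $\alpha>0$, $y_0\in L^2(\Omega\times(0,T))^2$ and $d\ge0$, consider the problem (OCP):
$$\min_{u\in\boldsymbol U}\ J(u)=\frac12\int_0^T\|y(u)-y_0\|_0^2\,dt+\frac\alpha2\|u\|_{\boldsymbol U}^2\qquad\text{subject to}\quad\|y(u)(T)\|_1\le d .$$
The problem $(\mathrm{OCP})_N$ and its cost $J_N$ are obtained by replacing $y$ with $y_N$. Whenever they are feasible, these strictly convex problems have unique solutions $u^d$ and $u_N^d$. No separate discretization of the control is needed. By orthogonal projection, $u_N^d$ takes values in $\boldsymbol V_N|_\omega$ and is constant on each time step.

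**Theorem 3.2.** *Fix $T$, $\alpha$, $y^{\rm in}$ and $y_0$, and let $0\le\tau\le c_*\min(T,1)/N$. Then both problems are feasible for every $d\ge0$, and $\|u_N^d\|_{\boldsymbol U}$ is bounded independently of $N$, $\tau$ and $d$. If $N\to\infty$ and $N\tau\to0$, then*
$$\sup_{d\ge0}\|u^d-u_N^d\|_{\boldsymbol U}\to0 .$$

*Proof.* Null controls are feasible for every $d$, and comparison with them gives the bound.

Let $d_N\to d\in[0,\infty]$ along any subsequence, where $d=\infty$ means that there is no constraint. We show that $u_N:=u_N^{d_N}$ converges to $u:=u^d$. The same argument, with the exact dynamics in place of the discrete dynamics, gives $u^{d_N}\to u^d$. Uniform convergence then follows from the compactness of $[0,\infty]$.

Write $y=y(u)$. By parabolic regularity, $y(T)\in\boldsymbol V$. For $0<\delta<T/2$, let $v_\delta$ be a null control on $(0,T/2)$ for the initial value $y^{\rm in}-y(\delta)$, with the cost above, extended by zero. Put
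$$u_\delta=u(\cdot+\delta)+v_\delta\ \text{ on }(0,T-\delta),\qquad u_\delta=0\ \text{ on }(T-\delta,T).$$
Then $y(u_\delta)(T-\delta)=y(T)$, and $u_\delta\to u$ in $\boldsymbol U$ as $\delta\to0$.

By (2.1) and density, the $H^1$-projections of $y(T)$ onto $\boldsymbol V_N$ converge to $y(T)$ in $H^1$. Scaling them down if necessary, we obtain $z_N\in\boldsymbol V_N$ with $\|z_N\|_1\le d_N$ and $z_N\to y(T)$. Let $t_N$ be the first grid point not smaller than $T-\delta$, or $t_N=T-\delta$ if $\tau=0$. By Lemma 3.1, $y_N(u_\delta)(t_N)-z_N\to0$ in $L^2$.

Since $N\tau\to0$, Theorem 3.1 applies on $(t_N,T)$ for large $N$. It removes this difference with a control that tends to zero. After this control is added to $u_\delta$, the final state is the free evolution of $z_N$, so it satisfies the constraint. Hence $\limsup J_N(u_N)\le J(u_\delta)$. Letting $\delta\to0$ and using Lemma 3.1 again, we get
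$$\limsup J(u_N)\le J(u).$$

By Lemma 3.1 and weak lower semicontinuity, every weak limit point of $(u_N)$ is feasible for $d$ and has cost at most $J(u)$. So it equals $u$, and $J(u_N)\to J(u)$. Both terms of $J$ are weakly lower semicontinuous, so $\|u_N\|_{\boldsymbol U}\to\|u\|_{\boldsymbol U}$ and the convergence is strong. □

Finally, take $\tau=0$ and add the convection term $\mathcal C(y_N,v)$ to the left side of (3.2a), where
$$\mathcal C(y,v)=\tfrac12((y\cdot\nabla)y,v)-\tfrac12((y\cdot\nabla)v,y).$$
The passage from a linear cost estimate to a local nonlinear result follows a known pattern (compare [18, 24]).

**Theorem 3.3.** *There is $C=C(\omega)$ with the following property. Let $N\ge2$, $0<T\le1$, and $y_N(0)\in\boldsymbol V_N$ with $\|y_N(0)\|_0\le e^{-C/T}$. Then this semi-discrete Navier–Stokes system can be driven to $y_N(T)=0$ by a control with $\|u\|_{\boldsymbol U}\le e^{C/T}\|y_N(0)\|_0$.*

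*Proof.* Split $(0,T)$ into consecutive intervals of lengths $t_j=(T/3)(2/3)^j$, $j\ge0$. On the $j$th interval, apply the Stokes null control $u_j$ of Theorem 3.1 for the current state, whose norm we call $Y_j$. Let $\|\cdot\|_*$ be the norm of $L^\infty(L^2)\cap L^2(H^1)$ on this interval.

Since $\mathcal C(y,y)=0$, the solution exists and $\|y_N\|_*\le C(Y_j+\|u_j\|_{\boldsymbol U})$. Ladyzhenskaya's inequality gives $\int|\mathcal C(y_N,z)|\,dt\le C\|y_N\|_*^2\|z\|_*$. Hence the difference $z$ between $y_N$ and the controlled Stokes solution satisfies $\|z\|_*\le C\|y_N\|_*^2$. The Stokes solution vanishes at the end of the interval, so
$$\|u_j\|_{\boldsymbol U}\le e^{C_5/t_j}Y_j,\qquad Y_{j+1}\le e^{C_5/t_j}Y_j^2 .$$
The numbers $Z_j=e^{2C_5/t_j}Y_j$ satisfy $Z_{j+1}\le Z_j^2$. If $Z_0\le1/2$, then $\sum_j\|u_j\|_{\boldsymbol U}\le2Z_0$ and $Y_j\to0$. By continuity, $y_N(T)=0$. □

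## 4. An illustrative example

In this section an explicit discrete velocity shows that the exponents in Theorems 2.1 and 3.1 have the right order. Let $\omega\subset\{x\in\Omega:|x_1|>1/2\}$. For $n\ge1$ and $m=2n+2\le N/2$, put
$$\phi=\big[(1-x_1^2)(1-x_2^2)\big]^m,\qquad z=\operatorname{curl}\phi .$$
Direct integration gives $\|z\|_0\ge c$ and $a(z,z)\le Cm$. For $i\le n$ we have $\Delta^i\phi\in Q_N\cap H_0^2$, and therefore $A_N^iz=(-\Delta)^iz$.

Moreover, $|\phi|\le25^m$ on a fixed complex neighbourhood of $\overline\Omega$, and $|\phi|\le(4/5)^m$ on a fixed complex neighbourhood of $\overline\omega$. Since $(2i+1)!\le i!\,m^{i+1}$, Cauchy's estimates give
$$\|A_N^nz\|_0\le n!\,(Cm)^n,\qquad\|A_N^iz\|_{0,\omega}\le Cm(4/5)^m\,i!\,(Cm)^i\quad(i\le n).\tag{4.1}$$

Let $w$ be the projection of $z$ onto $E_N(k)$. By (4.1), $\|z-w\|_0\le(Cm^2/k^2)^n$. For $\min(k,N)$ large, choose $m$ comparable to a sufficiently small multiple of $\min(k,N)$. Then $w\ne0$ and
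$$\|w\|_{0,\omega}\le Ce^{-c\min(k,N)}\|w\|_0 .$$
Thus the order $\min(k,N)$ in Theorem 2.1 is sharp.

Next let $\tau=0$, let $T$ be small, and let $N\ge1/T$. Choose $m$ comparable to a sufficiently small multiple of $1/T$. For $0\le t\le T$, Taylor's formula and (4.1) give
$$\|e^{-tA_N}z\|_{0,\omega}\le Cm(4/5)^m\sum_{i<n}(CmT)^i+(CmT)^n\le Ce^{-c/T}.$$
On the other hand, Jensen's inequality gives
$$\|e^{-TA_N}z\|_0\ge\|z\|_0\exp\big(-Ta(z,z)/\|z\|_0^2\big)\ge c .$$
By duality, some initial velocity of norm one needs a null control of norm at least $ce^{c/T}$. Thus the order $1/T$ in Theorem 3.1 is sharp.

## 5. Conclusions and future works

On a square, the unmodified $Q_N$–$Q_{N-2}$ method satisfies the Lebeau–Robbiano inequality on its entire spectrum, uniformly in $N$. It is therefore exactly null controllable from every nonempty open set, at a cost independent of $N$. For tracking problems with a terminal $H^1$-norm constraint, the discrete optimal controls converge uniformly down to $d=0$ when $N\tau\to0$, although no strictly feasible point exists at $d=0$.

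Several questions remain. Theorem 3.2 gives no rate, and our constants are not explicit. The proof uses an open control set, a single spectral domain and exact integration. It does not cover Stokes flow in a cube, where the edges would require a replacement for Lemma 2.4.
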